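\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\xavg}{\hat x_{\mathrm{avg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the error bound for secure distributed filtering, with a corrected initial condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Ren, Sandberg and Johansson stated an asymptotic error bound for a distributed filter that tracks an unstable linear system with bounded noises while some observations are arbitrarily corrupted. We give a short, self-contained proof of this bound, with their constants and under their parameter condition, when the initial estimates are sufficiently close to each other, for instance equal. The proof uses the Lipschitz property of the saturation to obtain one scalar inequality valid on every trajectory, so the state-dependent gains need not be tracked. The closeness requirement can be dropped if their gain constant $k^*$ is at most $1/2$, or if one consensus stage precedes the first update. It cannot be dropped in general: the statement as originally printed is false, as we show by a two-agent example whose error grows exponentially.
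\end{abstract}

\section{Introduction}
A network of sensors that monitors a physical process has to keep working when some of its readings are forged. This is hardest for an unstable process. An estimator that reacts strongly to its data can be steered by the attacker, while one that reacts weakly is outrun by the plant.

With a fusion center, the number of corrupted sensors that can be tolerated is governed by sparse observability \cite{fawzi,shoukry}. Without one, Byzantine agents were treated in \cite{mitra} under robustness conditions on the graph. For attacks on observations only, Chen, Kar and Moura \cite{chen1,chen2} estimated a static parameter over a connected graph by saturating the innovations. He, Ren, Sandberg and Johansson \cite{he19} combined saturation with several consensus steps in order to track unstable dynamics. Their main result, \cite[Theorem 1]{he19}, is an explicit asymptotic error bound. It is deduced from five lemmas, which the arXiv version states without proofs. Their journal paper \cite{he22}, the closest work to ours, proves a bound of this type when all agents share one initial estimate. There, a lower bound on the state-dependent gains defines a nonlinear comparison sequence, which is analyzed by a separate stability lemma. A filter of the same form was recently evaluated for target tracking in \cite{ghods}.

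This paper revisits \cite[Theorem 1]{he19} and makes three contributions.
1) We prove the bound, with the original parameter condition and constants, whenever the initial estimates lie within the disagreement radius $p_0^*$ of \cite{he19} from their average. This includes a shared initial estimate. We move the observation noise and the disagreement \emph{outside} the saturation before estimating anything. What remains is one fixed map of $\mathbb R^n$. No bound on the actual innovations or gains, no comparison sequence and no stability lemma is needed.
2) We show that the printed statement, which allows any initial estimates within distance $\eta_0$ of the state, is false. An additional hypothesis is therefore unavoidable.
3) For such initial estimates, we prove that the bound does hold if the constant $k^*$ of \cite{he19} is at most $1/2$, or if the consensus stage is run once before the first update.

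Several ingredients are borrowed. The split of the error into an average and a disagreement is that of \cite{chen1,he19}, and the eigenvalue estimate in Lemma \ref{lem} is a static form of the one behind the constant $\mu_0$ of \cite{he19}. The consensus weight is the best constant weight of \cite{xiao}. Replacing local iterates by their average through a Lipschitz bound is standard for decentralized gradient methods, see e.g.\ \cite{yuan}.

Sections \ref{sec_form} and \ref{sec_filter} recall the model and the filter. Section \ref{sec_analysis} states and proves the bound, Section \ref{sec_example} contains the counterexample, and Section \ref{sec_concl} concludes.

\section{Problem Formulation}\label{sec_form}
\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, $\norm{\cdot}_F$ for the Frobenius norm, and $\mathbf 1\in\mathbb R^N$ for the all-ones vector. The symbol $\preceq$ denotes the semidefinite order.

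\subsection{Graph Preliminaries}
The agents are the vertices $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of an undirected graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of $i$. The Laplacian $\mathcal L$ is symmetric and $\mathcal L\mathbf 1=0$. If $\mathcal G$ is connected, the eigenvalues of $\mathcal L$ on $\mathbf 1^\perp$ are positive \cite{mesbahi}. We call the least and the greatest of them $\lambda_2$ and $\lambda_{\max}$.

\subsection{System model}
The state $x(t)\in\mathbb R^n$ and the scalar observations obey
\begin{equation}\label{eq_system}
\begin{split}
x(t+1)&=Ax(t)+w(t),\\
y_i(t)&=C_ix(t)+v_i(t)+a_i(t),\quad i\in\mathcal V,
\end{split}
\end{equation}
with noises $w,v_i$ and attack signals $a_i$. Agent $i$ holds an estimate $\hat x_i(t)$, with error $e_i(t)=\hat x_i(t)-x(t)$. The average estimate is $\xavg(t)=\frac1N\sum_i\hat x_i(t)$. The assumptions are those of \cite{he19}.

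\begin{assumption}\label{ass1}
$\norm A=a\ge1$, and for all $i$ and $t$ we have $\norm{w(t)}\le b_w$, $|v_i(t)|\le b_v$ and $\norm{e_i(0)}\le\eta_0$.
\end{assumption}
\begin{assumption}\label{ass2}
$\sum_iC_i^TC_i$ is positive definite, and $\norm{C_i}=1$ for all $i$.
\end{assumption}
\begin{assumption}\label{ass3}
$\mathcal G$ is connected.
\end{assumption}

\subsection{Attack model}
An unknown set $\mathcal A\subseteq\mathcal V$ of $s=|\mathcal A|$ agents is compromised, and their signals $a_i(t)$ are arbitrary. For the normal agents $i\in\mathcal N=\mathcal V\setminus\mathcal A$ we have $a_i(t)=0$.

\subsection{Problems of Interest}
We ask for a direct proof of the error bound of \cite{he19}, and for conditions on the initial estimates under which that bound is valid.

\section{Secure Distributed Filter: SDCF}\label{sec_filter}
The secure distributed consensus filter (SDCF) of \cite{he19} has a threshold $\beta>0$, a weight $\alpha$ and a number $L\ge1$ of consensus steps. Let
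\[
\sigma(y)=\max\{-\beta,\min\{y,\beta\}\}.
\]
This function is odd and $1$-Lipschitz. At time $t\ge1$, agent $i$ first performs the update
\begin{equation}\label{eq_update}
\begin{split}
u_i(t)&=C_i^T\sigma\big(y_i(t)-C_iA\hat x_i(t-1)\big),\\
\hat x_{i,0}(t)&=A\hat x_i(t-1)+u_i(t).
\end{split}
\end{equation}
It then runs the consensus stage
\begin{equation}\label{eq_cons}
\hat x_{i,l}(t)=\hat x_{i,l-1}(t)-\alpha\sum_{j\in\mathcal N_i}\big(\hat x_{i,l-1}(t)-\hat x_{j,l-1}(t)\big)
\end{equation}
for $l=1,\dots,L$, and outputs $\hat x_i(t)=\hat x_{i,L}(t)$. Note that $\norm{u_i(t)}\le\beta$ for every agent, compromised or not.

\begin{remark}
The argument of $\sigma$ in \eqref{eq_update} is called the innovation. In \cite{he19}, an innovation $y$ is multiplied by the gain $\min\{1,\beta/|y|\}$. The product is $\sigma(y)$, so the filter is the same.
\end{remark}

\section{Performance analysis}\label{sec_analysis}
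\subsection{Boundedness of estimation error}
Define
\[
\lambda_0=\min_{\mathcal S\subseteq\mathcal V,\ |\mathcal S|=N-s}\lambda_{\min}\Big(\sum_{i\in\mathcal S}C_i^TC_i\Big)
\]
and $c=\lambda_0/N\in[0,1]$. With the further abbreviations $p_\infty$ and $q_0$, the constants of \cite{he19} are
\begin{align*}
\gamma&=\frac{\lambda_{\max}-\lambda_2}{\lambda_{\max}+\lambda_2},\qquad
p_\infty=\frac{\sqrt N\beta\gamma^L}{1-a\gamma^L},\\
p_0^*&=a\gamma^L\sqrt N\eta_0+p_\infty,\\
k^*&=\min\Big\{1,\frac{\beta}{a(p_0^*+\eta_0)+b_w+b_v}\Big\},\\
\mu_0&=a(1-k^*c),\\
Q_0&=\Big(1-\frac sN\Big)(b_w+b_v+ap_0^*)+b_w,\\
q_0&=Q_0+\frac{s\beta}N,\qquad m_0=\frac{1-q_0/\eta_0}{1-k^*c}.
\end{align*}
Here the product defining $m_0$ in \cite{he19} has been multiplied out. The parameter condition of \cite{he19} is $1\le a<\min\{m_0,\gamma^{-L}\}$. As $a\ge1$ is already assumed, clearing denominators turns it into
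\begin{equation}\label{cond}
a\gamma^L<1\quad\text{and}\quad\mu_0\eta_0+q_0<\eta_0 .
\end{equation}
We use this form, which also makes sense if $\gamma=0$ or $k^*c=1$. It implies $\mu_0<1$.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{ass1}--\ref{ass3} hold, that $\alpha=2/(\lambda_2+\lambda_{\max})$, and that $L\ge1$, $\beta>0$, $\eta_0>0$ satisfy \eqref{cond}. Suppose also that at least one of the following holds:
\begin{itemize}
\item[(i)] $\norm{\hat x_i(0)-\xavg(0)}\le p_0^*$ for all $i$. This is automatic if the initial estimates are equal.
\item[(ii)] $a(1-c/2)\eta_0+q_0\le\eta_0$. This is automatic if $k^*\le1/2$.
\end{itemize}
Then, for every $i\in\mathcal V$,
\begin{equation}\label{bound}
\limsup_{t\to\infty}\norm{e_i(t)}\le\frac{NQ_0+s\beta}{N(1-\mu_0)}+\frac{\sqrt N\beta\gamma^L}{1-a\gamma^L}<\infty .
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{he19} is this statement without the alternative ``(i) or (ii)'', and with $\lim$ written for $\limsup$. That version is refuted in Section \ref{sec_example}. Conditions (i) and (ii) are sufficient, and we do not claim that they cover every case in which \eqref{bound} holds. Remark \ref{rem_pre} removes both by a small change to the start of the filter.
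\end{remark}

The proof also gives a bound that is at least as good as \eqref{bound} and involves neither $k^*$ nor $\eta_0$. A bound of this kind is obtained in \cite[Theorem 3]{he22} under an additional condition that excludes saturation at normal agents.

\begin{corollary}\label{cor}
Let $\varepsilon=(1-\frac sN)(ap_\infty+b_v)+\frac{s\beta}N$. Under the hypotheses of Theorem \ref{thm},
\[
\limsup_{t\to\infty}\norm{e_i(t)}\le\frac{(1-c)b_w+\varepsilon}{1-a(1-c)}+p_\infty .
\]
\end{corollary}

\subsection{Feasibility of Condition \eqref{cond}}
The next result is not used in the proof of Theorem \ref{thm}. It adds the exact range of $a$ to the feasibility criterion $\lambda_0>s$ of \cite{he19,he22}.

\begin{theorem}\label{thm_feas}
Fix a connected graph, the unit vectors $C_i$, the numbers $s,b_w,b_v$, and $a\ge1$. Some $L\ge1$, $\beta>0$, $\eta_0>0$ satisfy \eqref{cond} if and only if
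\begin{equation}\label{eq_feas}
a\Big(1-\frac{\lambda_0-s}{N}\Big)<1 .
\end{equation}
In that case $\eta_0$ can be taken arbitrarily large.
\end{theorem}
\begin{proof}
Assume \eqref{cond}. Since $q_0\ge s\beta/N$ and $\beta\ge k^*a\eta_0$, we get $a(1-k^*(\lambda_0-s)/N)<1$. As $a\ge1$, this forces $\lambda_0>s$, and then $k^*\le1$ gives \eqref{eq_feas}.

Conversely, put $\beta=\theta a\eta_0$ with $0<\theta\le1$ and let $L,\eta_0\to\infty$. Then $a\gamma^L\to0$, $p_0^*/\eta_0\to0$ and $k^*\to\theta$, so
\[
\mu_0+q_0/\eta_0\to a\big(1-\theta(\lambda_0-s)/N\big).
\]
For $\theta=1$ this limit is less than $1$ by \eqref{eq_feas}.
\end{proof}

\begin{remark}
The choice $\theta=1/2$ gives $k^*\le1/2$. Hence case (ii) can be arranged whenever $a(1-(\lambda_0-s)/(2N))<1$.
\end{remark}

\subsection{Proof of Theorem \ref{thm}}
We need one fact about the saturation. It is expressed by the continuous nondecreasing function
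\[
\varphi(\rho)=\rho-c\min\{\rho,\beta\},\qquad\rho\ge0 .
\]

\begin{lemma}\label{lem}
Under Assumption \ref{ass2}, every $z\in\mathbb R^n$ satisfies
\[
\Big\lVert z-\frac1N\sum_{i\in\mathcal N}C_i^T\sigma(C_iz)\Big\rVert\le\varphi(\norm z).
\]
\end{lemma}
\begin{proof}
Let $z\neq0$ and $\kappa=\min\{1,\beta/\norm z\}$. Since $|C_iz|\le\norm z$, we have $\sigma(C_iz)=\kappa_iC_iz$ with $\kappa_i\in[\kappa,1]$. The vector in question is thus $(I-G)z$, where $G=\frac1N\sum_{i\in\mathcal N}\kappa_iC_i^TC_i$. From $\kappa cI\preceq G\preceq I$ we get $\norm{I-G}\le1-\kappa c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} in case (i)]
We have $\norm{e_i(t)}\le r(t)+\delta(t)$, where
\begin{align*}
r(t)&=\norm{\xavg(t)-x(t)},\\
\delta(t)&=\max_i\norm{\hat x_i(t)-\xavg(t)}.
\end{align*}

\emph{Step 1: the disagreement.} Let $X(t)$ and $U(t)$ be the matrices with rows $\hat x_i(t)^T$ and $u_i(t)^T$, and let $W=(I-\alpha\mathcal L)^L$. The filter reads
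\[
X(t+1)=W\big(X(t)A^T+U(t+1)\big).
\]
The symmetric matrix $W$ fixes $\mathbf 1$. Its norm on $\mathbf 1^\perp$ is at most $\gamma^L$, because $|1-\alpha\lambda|\le\gamma$ for $\lambda\in[\lambda_2,\lambda_{\max}]$. Hence $d(t)=\norm{(I-\frac1N\mathbf 1\mathbf 1^T)X(t)}_F$ satisfies
\[
d(t+1)\le\gamma^L\big(a\,d(t)+\sqrt N\beta\big).
\]
Since $\delta(t)\le d(t)$ and $d(0)^2\le\sum_i\norm{e_i(0)}^2\le N\eta_0^2$,
\begin{equation}\label{eq_delta}
\delta(t)\le(a\gamma^L)^t\sqrt N\eta_0+p_\infty\le p_0^*\qquad(t\ge1).
\end{equation}

\emph{Step 2: the average.} Let $z=A\xavg(t)-x(t+1)$, so that $\norm z\le ar(t)+b_w$. As $W$ preserves averages,
\[
r(t+1)=\Big\lVert z+\frac1N\sum_{i\in\mathcal V}u_i(t+1)\Big\rVert .
\]
The innovation of a normal agent is
\[
-C_iz-C_iA\big(\hat x_i(t)-\xavg(t)\big)+v_i(t+1).
\]
Since $\sigma$ is odd and $1$-Lipschitz, its term $u_i(t+1)$ lies within $a\delta(t)+b_v$ of $-C_i^T\sigma(C_iz)$. The other $s$ terms have norm at most $\beta$. By Lemma \ref{lem}, for all $t\ge0$,
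\begin{equation}\label{key}
\begin{split}
r(t+1)\le{}&\varphi\big(ar(t)+b_w\big)\\
&+\Big(1-\frac sN\Big)\big(a\delta(t)+b_v\big)+\frac{s\beta}N .
\end{split}
\end{equation}

\emph{Step 3: iteration.} Suppose that at some time $t$
\begin{equation}\label{inv}
r(t)\le\eta_0\quad\text{and}\quad\delta(t)\le p_0^* .
\end{equation}
Then $\rho=ar(t)+b_w$ satisfies $k^*\rho\le\min\{\rho,\beta\}$, so $\varphi(\rho)\le(1-k^*c)\rho\le\mu_0r(t)+b_w$. Now \eqref{key} and \eqref{cond} give
\[
r(t+1)\le\mu_0r(t)+q_0<\eta_0 .
\]
Together with \eqref{eq_delta}, this shows that \eqref{inv} holds at all later times. Therefore $\limsup r(t)\le q_0/(1-\mu_0)$. Also $\limsup\delta(t)\le p_\infty$ by \eqref{eq_delta}, and adding the two bounds gives \eqref{bound}. In case (i), \eqref{inv} holds at $t=0$.
\end{proof}

In case (ii), only the first update needs a new estimate.

\begin{proof}[Proof of Theorem \ref{thm} in case (ii)]
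By \eqref{eq_delta} and Step 3, it suffices to show $r(1)\le\eta_0$. Put $k=\min\{k^*,1/2\}$, $R=a\eta_0+b_w$ and $z_i=A\hat x_i(0)-x(1)$. Then $\norm{z_i}\le R$ and $kR\le\beta$. For a unit vector $\xi$ and $h_i=C_i\xi$, we claim that
\begin{equation}\label{eq_first}
\xi^Tz_i-h_i\sigma(C_iz_i)\le R(1-kh_i^2).
\end{equation}
Neither side changes when $C_i$ is replaced by $-C_i$, so let $0\le h_i\le1$. If $C_iz_i\ge\beta$, the left side is at most $R-h_i\beta\le R-h_i^2kR$. Otherwise $\sigma(C_iz_i)\ge C_iz_i$, and the left side is at most
\[
(\xi-h_iC_i^T)^Tz_i\le R\sqrt{1-h_i^2}\le R(1-h_i^2/2).
\]
This proves \eqref{eq_first}.

Now $\xavg(1)-x(1)=\frac1N\sum_i(z_i+u_i(1))$. For $i\in\mathcal N$, the vector $u_i(1)$ lies within $b_v$ of $-C_i^T\sigma(C_iz_i)$, so $\xi^T(z_i+u_i(1))\le R(1-kh_i^2)+b_v$. For $i\in\mathcal A$, the same quantity is at most $R+\beta$. Averaging, using $\sum_{i\in\mathcal N}h_i^2\ge\lambda_0$, and maximizing over $\xi$, we obtain
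\begin{align*}
r(1)&\le(1-kc)R+\Big(1-\frac sN\Big)b_v+\frac{s\beta}N\\
&\le a(1-kc)\eta_0+q_0 .
\end{align*}
This is at most $\eta_0$, by \eqref{cond} if $k=k^*$ and by (ii) if $k=1/2$.
\end{proof}

\begin{remark}\label{rem_pre}
Suppose that the agents apply the consensus stage \eqref{eq_cons} once to their initial estimates before the first update. This leaves $r(0)\le\eta_0$ unchanged and gives $\delta(0)\le d(0)\le\gamma^L\sqrt N\eta_0\le p_0^*$. Steps 1--3 use nothing else about the initial estimates. With this start, \eqref{bound} therefore holds without (i) or (ii).
\end{remark}

\begin{remark}
Step 2 involves one time instant only. The compromised set may thus vary with time, as in \cite{he22}, provided it has at most $s$ elements: at each time, enlarge it to exactly $s$. If the initial estimate is shared, then $d(0)=0$, and $p_\infty$ may replace $p_0^*$ throughout Steps 1--3. This gives the constants used in \cite{he22}.
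\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\bar r=\limsup r(t)\le\eta_0$. By \eqref{eq_delta} and \eqref{key}, $\bar r\le\varphi(a\bar r+b_w)+\varepsilon$. If $a\bar r+b_w\ge\beta$, this inequality and \eqref{cond} yield
\begin{align*}
c\beta&\le(a-1)\bar r+b_w+\varepsilon\\
&\le(a-1)\eta_0+q_0<ck^*a\eta_0\le c\beta,
\end{align*}
a contradiction. So $\bar r\le(1-c)(a\bar r+b_w)+\varepsilon$. Since $a(1-c)\le\mu_0<1$, we may solve for $\bar r$ and then add $p_\infty$.
\end{proof}

\section{A Numerical Counterexample}\label{sec_example}
The disagreement bound \eqref{eq_delta}, like the bound by $p_0^*$ in \cite[Lemma 5]{he19}, starts at $t=1$. The first update, however, acts on the estimates at $t=0$. If each agent starts with an error that its own sensor cannot see, that update corrects nothing, and the filter may never recover. The following computation is exact.

\begin{proposition}\label{prop}
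There is a system with $N=n=2$, without noise or attack, that satisfies all hypotheses of Theorem \ref{thm} except ``(i) or (ii)'' and for which $\norm{e_i(t)}$ grows exponentially. Hence \cite[Theorem 1]{he19} is false as printed.
\end{proposition}
\begin{proof}
Join two agents by an edge and take $L=1$. Then $\alpha=1/2$, $\gamma=0$, and the consensus stage returns the average. Let $s=0$, $b_w=b_v=0$, $x(t)\equiv0$, $\beta=8$, and
\begin{gather*}
A=\frac43\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad C_1=[1,0],\quad C_2=[0,1],\\
\hat x_1(0)=(3,-3)^T,\quad\hat x_2(0)=(3,3)^T,\quad\eta_0=3\sqrt2 .
\end{gather*}
Here $a=4\sqrt2/3$ and $a\eta_0=\beta$. Thus $p_0^*=q_0=0$, $k^*=1$, $\lambda_0=1$ and $m_0=2>a$. Condition \eqref{cond} holds, and the bound in \eqref{bound} equals $0$.

The first predictions are $A\hat x_1(0)=(0,8)^T$ and $A\hat x_2(0)=(8,0)^T$. Both innovations vanish, so both agents hold $(4,4)^T$ at $t=1$.

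Suppose that both hold $(\rho,\rho)^T$ with $\rho\ge4$. They predict $(8\rho/3,0)^T$, where $8\rho/3>8$. Agent 1 subtracts $8$ from the first coordinate and agent 2 changes nothing, so the average is $(8\rho/3-4,0)^T$. Both coordinates of the next prediction equal $(32\rho-48)/9\ge80/9>8$. Both agents saturate, and the average is $(\rho',\rho')^T$ with
\[
\rho'=\frac{32\rho-48}{9}-4=\frac{32\rho-84}9\ge\frac{11}9\rho .
\]
Hence $\norm{e_i(2m+1)}\ge4\sqrt2\,(11/9)^m$ for all $m\ge0$. The same lower bound holds at time $2m+2$, since $8\rho/3-4\ge5\rho/3>\sqrt2\rho$.
\end{proof}

\begin{remark}
The failure does not depend on $\gamma$, $s$ or the noise bounds being zero. Place $40$ copies of each agent on any connected graph. Declare one agent compromised, take $b_w=b_v=b>0$, and keep the actual noise and attack signals at zero. Then $N=80$, $s=1$ and $\lambda_0=39$. As $L\to\infty$ and $b\to0$,
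\[
\mu_0+q_0/\eta_0\to\tfrac{42}{80}\,a=\tfrac{7\sqrt2}{10}<1,
\]
so \eqref{cond} holds for large $L$ and small $b$. Moreover $W\to\frac1N\mathbf 1\mathbf 1^T$, so on any finite horizon the estimates converge to those computed above. For large $L$ there is thus a time $t$ with $r(t)>\beta/(a-1)$. Since $A/a$ is orthogonal, $r(t+1)\ge ar(t)-\beta$ at all times, and hence $r(t)\to\infty$.
\end{remark}

\section{Conclusions}\label{sec_concl}
The error bound of \cite{he19} for the SDCF comes from a geometric series for the disagreement and the scalar inequality \eqref{key} for the average. Under the original parameter condition, it holds with the original constants if the initial estimates lie within $p_0^*$ of their average, if $k^*\le1/2$, or if a consensus stage is run first. Without some such provision the filter can diverge, even in the absence of noise and attacks.

\end{document}
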